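# The Rotary Kernel at Every Offset: A Continuum Limit at Logarithmic Head Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean kernel of a rotary position embedding (RoPE) with base $b$ and head dimension $d$ is an average of $d/2$ cosines with geometric frequencies. Herter proved that it equals a difference of cosine integrals, with remainder at most $2\Delta/d$ at offset $\Delta$. The resulting logarithmic decay takes place over offsets up to $b$, and that bound reaches them only if $d$ is much larger than $b$. We show that, for all but a small set of bases, $d$ need only be much larger than $\ln b$.

First, write $\Phi=d/(2\ln b)$. Outside a set of $\Phi$ of finite measure, the remainder is $O((\ln\Phi)^{-1/8})$ simultaneously at all offsets $\Delta\le b$. The same holds for all but a vanishing proportion of integer bases. Second, the threshold is sharp: for every base, the largest remainder on this window is at least of order $(\Phi\ln\Phi)^{-1/2}$, up to an error $O(b^{-1/8})$. Third, the limit holds with no exceptional bases once $\ln d$ is much larger than $(\ln b)^{2/3}$. Removing the exceptional set from our main estimate would show that Salem numbers are bounded away from $1$, which is an open problem.

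## 1 Introduction

RoPE [16] makes an attention logit depend on the relative offset $\Delta$ through the phases $\theta_j\Delta$, where $\theta_j=b^{-j/m}$, $0\le j<m$ and $m=d/2$. Arguments about long-range decay, and about the base a given context length requires [14], turn on the average

$$K_{b,d}(\Delta)=\frac1m\sum_{j=0}^{m-1}\cos(\theta_j\Delta).$$

The main theorem of Herter [9, Theorem 3.1] identifies its continuum limit. With $\mathrm{Ci}(z)=-\int_z^\infty u^{-1}\cos u\,du$,

$$K_{b,d}(\Delta)=\frac{\mathrm{Ci}(\Delta)-\mathrm{Ci}(\Delta/b)}{\ln b}+R_{b,m}(\Delta),\qquad |R_{b,m}(\Delta)|\le\frac{\Delta}{m}\Big(1-\frac1b\Big).\tag{1}$$

The bound says nothing once the offset exceeds the head dimension. In that range the available results describe averages over the offset [9, 19, 21]. These do not exclude a single offset at which the fast phases align, and one such offset is enough to break the decay law.

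We bound the remainder at all offsets at once, by treating the base as a variable. If many bases each had a bad offset, the corresponding phases would make a certain bilinear exponential sum large. We prove that this sum is small however the offsets are chosen.

**The threshold.** The relevant parameter is Herter's critical phase

$$\Phi=\frac{m}{\ln b}=\frac{d}{2\ln b},\qquad \theta_j=e^{-j/\Phi}.$$

Table 1 compares the conditions under which the continuum limit holds on the whole window $0<\Delta\le b$.

**Table 1** *Conditions for $\sup_{0<\Delta\le b}|R_{b,m}(\Delta)|\to0$ as $b\to\infty$.*

| result | bases | condition | status |
|---|---|---|---|
| Herter [9] | all | $d/b\to\infty$ | sufficient |
| Proposition 3.4 | all | $\ln d/(\ln b)^{2/3}\to\infty$ | sufficient |
| Theorems 3.1 and 3.3 | all but a small set | $d/\ln b\to\infty$ | sufficient |
| Theorem 5.1 | all | $d/\ln b\to\infty$ | necessary |

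**Contributions.**

1. **A continuum limit uniform in the offset** (Sections 3 and 4). For $\Phi$ outside one fixed set of finite measure, the remainder in (1) is $O\big((\ln\Phi)^{-1/8}\ln(2+\Delta)/\ln b\big)$ for every $m$ and every $\Delta$. This is our main result.
2. **Integer bases** (Section 3). The bound on $(0,b]$ holds for almost all integers $b$, with an explicit count of exceptions.
3. **A bound for every base** (Section 3). A direct application of Vinogradov's estimate covers a shorter range with no exceptions, and locates the first zero of the kernel there.
4. **Sharpness of the threshold** (Section 5). If $\Phi$ stays bounded, the uniform limit fails along every sequence of bases tending to infinity.

## 2 Setup

We write $\mathbf e(x)=\exp(2\pi\mathrm i x)$. Implied constants and the positive constants $c,C$ are absolute unless a subscript says otherwise.

**The remainder.** For $t>0$ and an integer $n\ge0$ put

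$$D_\Phi(t;n)=\sum_{j=0}^{n-1}\mathbf e(te^{-j/\Phi})-\int_0^n\mathbf e(te^{-u/\Phi})\,du.$$

The substitution $v=\Delta e^{-u/\Phi}$ in the integral gives

$$R_{b,m}(\Delta)=\frac1m\operatorname{Re}D_\Phi(\Delta/2\pi;m).\tag{2}$$

**Bands.** For $\Phi\ge2$, let $N$ be the power of two with $\Phi\le N<2\Phi$, and let $\xi=N/\Phi\in[1,2)$. *Band* $\ell$ consists of the indices $\ell N\le j<(\ell+1)N$. Its *amplitude* is $t_\ell=te^{-\xi\ell}$. The sum over a complete band is $NS_\xi(t_\ell)$, where

$$S_\xi(t)=\frac1N\sum_{j=0}^{N-1}\mathbf e(te^{-\xi j/N}).$$

**Lemma 2.1 (One band).** *For $0\le n\le N$ and $t>0$, the integral in $D_\Phi(t;n)$ is $O(N/t)$, and*

$$|D_\Phi(t;n)|\le2\pi t,\qquad |D_\Phi(t;n)|\ll N\exp\Big(-c\,\frac{(\ln N)^3}{\ln^2(N+t)}\Big).$$

The proof is in Appendix B. Appendix A states the published estimates we use.

## 3 The Mean Kernel: Uniform Asymptotics

**Theorem 3.1 (Continuum limit at every offset).** *There is a Borel set $\mathcal E\subset[2,\infty)$ such that $\mathcal E\cap[X,\infty)$ has measure $O_A(X^{-A})$ for every $A>0$, and such that the following holds. If $\Phi\ge2$ and $\Phi\notin\mathcal E$, then*

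$$|D_\Phi(t;n)|\ll\frac{\Phi\ln(2+t)}{(\ln\Phi)^{1/8}}\qquad\text{for all }t>0,\ n\ge1.\tag{3}$$

*Consequently, for all $b>1$ and $m\ge1$ with $m/\ln b=\Phi$, and all $\Delta>0$,*

$$K_{b,d}(\Delta)=\frac{\mathrm{Ci}(\Delta)-\mathrm{Ci}(\Delta/b)}{\ln b}+O\Big(\frac{1}{(\ln\Phi)^{1/8}}\cdot\frac{\ln(2+\Delta)}{\ln b}\Big).\tag{4}$$

Lemma 2.1 gives no cancellation once $\ln t$ exceeds $(\ln N)^{3/2}$. For larger amplitudes we show that most bands cancel, without identifying which ones. Set

$$s=\lfloor(\ln N)^{1/8}\rfloor,\qquad H=s^4,\qquad T_0=\lceil(\ln N)^{7/5}\rceil.$$

For an integer $T\ge T_0$, call $\xi\in[1,2)$ *$T$-bad* if there is a $t\in[e^T,e^{T+1})$ such that

$$|S_\xi(te^{-\xi\ell})|\ge1/s\quad\text{for at least }300T/s\text{ integers }\ell\in[0,T/4].$$

**Proposition 3.2 (Bad parameters are rare).** *There is an absolute constant $N_0$ with the following property. If $N\ge N_0$, $T\ge T_0$ and $q=\lfloor e^{T/H}\rfloor$, then the $T$-bad set is covered by at most $q^H$ intervals of length $q^{-H-s}$.*

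Section 4 proves this. The cover has at most $e^T$ intervals, and its total length is at most $q^{-s}\le e^{-T/(2s^3)}$.

*Proof of Theorem 3.1.* Let $\mathcal E$ consist of those $\Phi$ with $N\ge N_0$ for which $\xi$ lies in the cover for some $T\ge T_0$. For fixed $N$, the corresponding values $\Phi=N/\xi$ have measure at most

$$N\sum_{T\ge T_0}e^{-T/(2s^3)}\ll Ns^3\exp\big(-\tfrac12(\ln N)^{41/40}\big).$$

Summing over powers of two $N\ge X$ gives the bound on $\mathcal E$.

Now let $\Phi\notin\mathcal E$, and split $D_\Phi(t;n)$ into bands. By Lemma 2.1, those with $t_\ell<1$ contribute $O(1)$ in total. There are $O(\ln(2+t))$ other bands, so (3) is trivial when $N<N_0$. Assume $N\ge N_0$.

Each band with $1\le t_\ell<e^{T_0}$ contributes $O(N\exp(-c(\ln N)^{1/5}))=O(N/s)$, again by Lemma 2.1.

It remains to treat the bands with $t_\ell\ge e^{T_0}$. These exist only if $\ln t\ge T_0\ge s$. Their integrals, together with the one possibly incomplete band, contribute $O(N)=O(N\ln t/s)$.

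We arrange the complete sums in groups. If $\ell_0$ is the first band not yet used, put $T=\lfloor\ln t_{\ell_0}\rfloor\geq T_0$ and take the bands $\ell_0,\dots,\ell_0+\lfloor T/4\rfloor$. Since $\xi$ is not $T$-bad,

$$\sum_{0\le\ell\le T/4}|S_\xi(t_{\ell_0+\ell})|\le\frac{300T}{s}+\frac{T/4+1}{s}\ll\frac Ts.$$

The next group has parameter at most $T+1-T/4\le4T/5$. Hence all the groups together contribute $O(N\ln t/s)$. This proves (3), and (4) follows from (2). $\square$

A statement about measure says nothing about integer bases. The covering in Proposition 3.2 does, because it also limits the number of intervals.

**Theorem 3.3 (Integer bases).** *Let $B\ge2$ and $\Phi_0=m/\ln B\ge4$. For all but*

$$O\Big(B^{\,1-1/(6\sqrt{\ln\Phi_0})}\Big)$$

*integers $b\in[B,2B]$, we have $\sup_{0<\Delta\le b}|R_{b,m}(\Delta)|\ll(\ln\Phi_0)^{-1/8}$. If $B\le\Phi_0$ there are no exceptions.*

*Proof.* Here $\Phi_0/2\le\Phi\le\Phi_0$, so $N$ takes at most two values. Fix one. Since $|R_{b,m}|\le2$, we may assume $N\ge N_0$. Discard $b$ if $\xi=N\ln b/m$ is $T$-bad for some $T\ge T_0$ with

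$$(\ln B)/s\le T\le(1-1/s)\ln B.\tag{5}$$

No such $T$ exists unless $\ln B\ge T_0\ge s^{11}$. In particular none exists if $B\le\Phi_0$.

The values of $\xi$ at consecutive integers are $\gg1/(B\ln B)$ apart. By Proposition 3.2, each $T$ therefore discards at most

$$q^H\big(1+O(q^{-H-s}B\ln B)\big)\ll B^{1-1/s}+B^{1-1/(2s^4)}\ln B$$

integers. There are at most $\ln B$ values of $T$, and $(\ln B)^2\ll B^{1/(4s^4)}$ when $\ln B\ge s^{11}$. The total is thus $O(B^{1-1/(4s^4)})$. Finally $4s^4\le4\sqrt{\ln 2\Phi_0}\le6\sqrt{\ln\Phi_0}$.

For a surviving $b$ and $t=\Delta/2\pi\le B$, repeat the previous proof with one change. Among the bands with $t_\ell\ge e^{T_0}$, estimate trivially those for which $\lfloor\ln t_\ell\rfloor$ falls outside the range (5). There are $O((\ln B)/s)$ of them. Group the rest as before. This gives $|D_\Phi(t;m)|\ll N(\ln B)/s\ll m/s$. $\square$

In all cases the proportion of exceptions is $O(\exp(-\sqrt{\ln B}/6))$. For larger heads they can be avoided altogether.

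**Proposition 3.4 (Every base).** *For all $b\ge2$, $\Phi\ge2$ and $\Delta>0$,*

$$|R_{b,m}(\Delta)|\ll\exp\Big(-c\,\frac{(\ln\Phi)^3}{\ln^2(\Phi+\Delta)}\Big).$$

*Proof.* We have $m=\Phi\ln b\gg N$, so there are $O(m/N)$ bands. Apply Lemma 2.1 to each and use (2). $\square$

**Corollary 3.5 (Logarithmic decay on the whole window).** *If $\Phi\ge2$ and $\Phi\notin\mathcal E$, then uniformly for $1\le\Delta\le b$,*

$$K_{b,d}(\Delta)=1-\frac{\ln\Delta}{\ln b}\Big(1+O\big((\ln\Phi)^{-1/8}\big)\Big)+O\Big(\frac1{\ln b}\Big).$$

*In particular, $K_{b,d}(\Delta)>0$ for all $0\le\Delta\le c\,b^{\,1-C(\ln\Phi)^{-1/8}}$.*

*Proof.* In (4), use $\mathrm{Ci}(\Delta)=O(1)$ and $\mathrm{Ci}(\Delta/b)=\ln(\Delta/b)+O(1)$. For $\Delta\le1$ every cosine in the kernel is positive. $\square$

**Corollary 3.6 (First zero of a large head).** *Fix $\delta>0$. If $b,m\to\infty$ with $\ln b\le(\ln m)^{3/2-\delta}$, then the first zero of $K_{b,d}$ is $(x_0+o(1))b$, where $x_0=0.6165\ldots$ is the first zero of $\mathrm{Ci}$.*

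*Proof.* By Proposition 3.4, $K_{b,d}(\Delta)\ln b=\mathrm{Ci}(\Delta)-\mathrm{Ci}(\Delta/b)+o(1)$ uniformly on $[1,b]$. This is eventually positive on $[1,\sqrt b]$, and it equals $-\mathrm{Ci}(\Delta/b)+o(1)$ on $[\sqrt b,b]$. The function $\mathrm{Ci}$ is strictly increasing on $(0,1]$. $\square$

The constant $e^{-\gamma}=0.5614\ldots$ of [9, Corollary 3.3] is the zero of the approximation $\gamma+\ln x$ to $\mathrm{Ci}(x)$. Corollary 3.6 gives the constant for the kernel itself.

## 4 Large Amplitudes: Cancellation in Most Bands

This section proves Proposition 3.2. We use the following lemma twice, and prove it in Appendix B.

**Lemma 4.1 (Smoothing).** *Let $1\le n\le s$ and $k=2s^2$. Let $\Gamma:J\to\mathbb R^n$ be either*

- *$\Gamma(z)=(z,z^2,\dots,z^n)$ on an interval $J$ of length $1$, or*
- *$\Gamma(z)=e^{-\zeta z}(1,z,\dots,z^{n-1})$ on $J=[0,1]$, where $1\le\zeta\le2$.*

*If $z_1,\dots,z_k$ are independent and have densities at most $M$ on $J$, then $\sum_l\Gamma(z_l)$ has density at most $e^{Cs^3}M^k$.*

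**Parameters.** Put $k=2s^2$, $h_0=s^3$ and $G=\lfloor\ln N\rfloor$. Let $\varepsilon_l=1$ for $1\le l\le k$ and $\varepsilon_l=-1$ for $k<l\le2k$. Throughout, $N$ is sufficiently large, and

$$G\ge s^8,\qquad T\ge s^3G\ge s^{11},\qquad q^H\le e^T\le2^Hq^H,\qquad q^s\ge e^{T/(2s^3)}.\tag{6}$$

In particular $s^7\ln T=o(T)$ as $N\to\infty$, uniformly in $T\ge T_0$.

An interval of *level* $h$ is one of the $q^h$ equal half-open subintervals of $[1,2)$. Suppose, for a contradiction, that more than $q^H$ intervals of level $H+s$ contain a $T$-bad point. Choose one such point $\xi$ in each, together with a witness $t(\xi)$.

### 4.1 A regular family of bad parameters

Let $p=\lceil300T/(sG)\rceil\le600T/(sG)$. For each chosen $\xi$ there is a set $\Lambda$ of $p$ integers in $[0,T/4]$, all congruent modulo $G$, such that

$$\prod_{\ell\in\Lambda}\big|S_\xi(t(\xi)e^{-\xi\ell})\big|\ge s^{-p}.\tag{7}$$

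We thin the set of chosen points three times.

1. There are at most $G2^{T/G+1}\le q^s$ possibilities for $\Lambda$. Keep the points that share the most popular one.
2. At the cost of a factor $2q^s$, arrange that every $t(\xi)$ lies in $[\tau,\tau(1+q^{-s})]$ for a single $\tau\ge e^T$.
3. Call an interval *occupied* if it contains a remaining point. For $h=H+s-1,\dots,0$ in turn, classify the occupied intervals of level $h$ by $a=\lfloor\log_2(\text{number of occupied children})\rfloor$. Keep the class containing the most points, and delete children until each interval has exactly $q_h=2^a$.

At stage $h$ of the third step, all occupied intervals of level $h+1$ contain equally many points. The stage therefore costs a factor at most $2(1+\log_2q)\le T$. All the stages together cost at most $T^{H+s}\le q^s$.

We obtain a set $\Xi$ with $|\Xi|\ge q^{H-4s}$, for which every occupied interval of level $h$ has exactly $q_h$ occupied children. Since $|\Xi|=\prod_hq_h$,

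$$\prod_{h=0}^{H+s-1}\frac q{q_h}\le q^{5s}.\tag{8}$$

### 4.2 A large bilinear sum

For $\ell\in\Lambda$, let $x_\ell$ be independent and uniform on $\{\ell+j/N:0\le j<N\}$. Define the random function

$$P(\xi)=\sum_{\ell\in\Lambda}e^{-\xi x_\ell}.$$

The left side of (7) equals $|\mathbb E_P\,\mathbf e(t(\xi)P(\xi))|$. Choose $a(\xi)$ of modulus one so that $a(\xi)\,\mathbb E_P\,\mathbf e(t(\xi)P(\xi))\ge s^{-p}$. For an occupied interval $I$ put

$$F_I=\frac1{|\Xi\cap I|}\sum_{\xi\in\Xi\cap I}a(\xi)\,\mathbf e(t(\xi)P(\xi)),\qquad\text{so that}\quad \mathbb E_P|F_I|\ge s^{-p}.$$

Fix an occupied $I$ of level $h_0$. Let $\zeta$ be uniform on $\Xi\cap I$, and let $I_h$ be the interval of level $h$ containing $\zeta$. For fixed $P$, the sequence $F_{I_h}$, $h\ge h_0$, is a martingale. Conditional Jensen and downward induction on $h$ give

$$|F_{I_h}|^{2k(H-h)}\le\mathbb E_\zeta\Big[\prod_{g=h}^{H-1}|F_{I_g}|^{2k}\ \Big|\ I_h\Big]\qquad(h_0\le h<H).$$

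Take $h=h_0$ and average over $P$. It follows that some $\zeta$, fixed from now on, satisfies

$$s^{-2pkH}\le\mathbb E_P\prod_{h=h_0}^{H-1}|F_{I_h}|^{2k}.\tag{9}$$

For $h_0\le h<H$ and $1\le l\le2k$, let $\xi_{h,l}$ be independent and uniform on $\Xi\cap I_h$. Define the random linear functional

$$Y(f)=\sum_{h,l}\varepsilon_l\,t(\xi_{h,l})f(\xi_{h,l}).$$

Expanding (9) and discarding the unimodular factors gives $s^{-2pkH}\le\mathbb E_Y|\mathbb E_P\,\mathbf e(Y(P))|$.

Let $P_1,\dots,P_{2k}$ be independent copies of $P$, built from variables $x_{\ell,l}$, and put $Q=\sum_l\varepsilon_lP_l$. By Jensen's inequality,

$$\mathbb E\,\mathbf e(Y(Q))=\mathbb E_Y\big|\mathbb E_P\,\mathbf e(Y(P))\big|^{2k}\ge s^{-4pk^2H}\ge e^{-T}.\tag{10}$$

The last step uses $4pk^2H\ln s=16ps^8\ln s\le9600\,T(\ln s)/s$.

**Separating the variables.** We expand $Q$ about $\zeta$. Put

$$y_i=\sum_{h,l}\varepsilon_l\,t(\xi_{h,l})(\xi_{h,l}-\zeta)^i,\qquad w_i=\frac{Q^{(i)}(\zeta)}{i!}.$$

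Then $|y_i|\le U_i:=2kHe^{T+1}q^{-ih_0}$. Since $x^ie^{-\xi x}\le i!$ for $x\ge0$ and $\xi\ge1$, we also have $|Q^{(i)}|/i!\le W:=2kp$ on $[1,2]$. By (6),

$$U_iW\le\tfrac12e^{T/s}q^{H-ih_0}.\tag{11}$$

Let $y=(y_i)_{0\le i<4s}$ and $w=(w_i)_{0\le i<4s}$. These vectors are independent. Taylor's theorem gives $|Y(Q)-y\cdot w|\le U_{4s}W\le e^{-2T}$. Hence $|\mathbb E\,\mathbf e(y\cdot w)|\ge\frac12e^{-T}$ by (10).

Put $r=\lceil s/4\rceil$ and $V=\prod_{i=1}^sq^{H-ih_0}$, and define

$$\Pi_y=\sup_v\ \mathbb P\big(|y_i-v_i|\le1\text{ for }1\le i\le s\big),$$

$$\Pi_w=\sup_v\ \mathbb P\big(|w_i-v_i|\le e^{-3T/4}\text{ for }0\le i<r\big).$$

By (11) and $H=sh_0$, we have $(2\pi^2)^{4s}\prod_{i<4s}(1+U_iW)\le e^{6T}V$. Also $1/W\le1$, and $1/U_i\le e^{-T}q^{H/4}\le e^{-3T/4}$ for $i<r$. The double large sieve (Lemma A.3) now yields

$$\tfrac14e^{-2T}\le e^{6T}\,V\,\Pi_y\,\Pi_w.\tag{12}$$

### 4.3 The two concentration bounds

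The first bound says that $(y_1,\dots,y_s)$ nearly fills its box. The loss is a fixed power of $e^T$, whereas $V$ is about $e^{sT/2}$.

**Lemma 4.2 (The base side).** $V\,\Pi_y\le e^{12T}$.

*Proof.* The variables $z_{h,l}=q^h(\xi_{h,l}-\zeta)$ lie in the unit interval $J_h=q^h(I_h-\zeta)\subset[-1,1]$. Write

$$y_i=\tau\sum_{h=h_0}^{H-1}q^{-ih}Z_{h,i},\qquad Z_{h,i}=\sum_{l=1}^{2k}\varepsilon_l\frac{t(\xi_{h,l})}{\tau}z_{h,l}^i,\qquad|Z_{h,i}|\le4k.$$

Let $n_h=\lfloor H/(h+1)\rfloor$, so that $1\le n_h<s$. For $1\le i\le n_h$ we have $q^{ih}/\tau\le q^{ih-H}\le q^{-i}$. The event in the definition of $\Pi_y$ therefore implies, for every $h$,

$$|Z_{h,i}-u_{h,i}|\le q^{-i}+4k\sum_{g\ge1}q^{-ig}\le9kq^{-i}\qquad(1\le i\le n_h).\tag{13}$$

Here $u_{h,i}=q^{ih}\big(v_i/\tau-\sum_{g<h}q^{-ig}Z_{g,i}\big)$ depends only on the earlier levels.

Condition on those levels and on the $\xi_{h,l}$ with $l>k$. The intervals of level $h+s$ divide $J_h$ into cells of length $q^{-s}$. By the regularity of $\Xi$, each cell contains $z_{h,l}$ with probability at most $M_hq^{-s}$, where

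$$M_h=\prod_{g=h}^{h+s-1}\frac q{q_g}.$$

For $l\le k$, choose $\tilde z_l$ uniformly in the cell containing $z_{h,l}$. These variables are independent and have densities at most $M_h$. Moreover

$$\Big|\frac{t(\xi_{h,l})}{\tau}z_{h,l}^i-\tilde z_l^{\,i}\Big|\le(1+i)q^{-s}\le sq^{-i}\qquad(1\le i\le n_h).$$

Thus (13) confines $\sum_{l\le k}(\tilde z_l,\dots,\tilde z_l^{\,n_h})$ to a fixed box with sides $20ksq^{-i}$. By Lemma 4.1, the conditional probability of (13) is at most $e^{O(s^3)}M_h^k\prod_{i\le n_h}q^{-i}$. Multiplying over $h$,

$$\Pi_y\le e^{O(s^7)}\prod_hM_h^k\ \prod_h\prod_{i\le n_h}q^{-i}.$$

Each factor $q/q_g$ occurs in at most $s$ of the $M_h$. So (8) gives $\prod_hM_h^k\le q^{5s^2k}=q^{10H}\le e^{10T}$.

For $1\le i\le s$, exactly $\lfloor H/i\rfloor-h_0$ levels have $n_h\ge i$. The double product is therefore at most

$$\prod_{i=1}^sq^{-(H-ih_0-i)}\le\frac{q^{s^2}}{V}\le\frac{e^T}{V}.$$

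Finally $e^{O(s^7)}\le e^T$ by (6). $\square$

The second bound gains a factor from each band of $\Lambda$.

**Lemma 4.3 (The frequency side).** $\Pi_w\le e^{-30T}$.

*Proof.* We have $(-1)^ii!\,w_i=\sum_{\ell',l}\varepsilon_l\,x_{\ell',l}^i\,e^{-\zeta x_{\ell',l}}$. For $\ell\in\Lambda$ and $0\le i<r$, consider the recentred sum

$$X_{\ell,i}=\sum_{\ell'\in\Lambda}\sum_{l=1}^{2k}\varepsilon_l\,(x_{\ell',l}-\ell)^i\,e^{-\zeta(x_{\ell',l}-\ell)}.$$

By the binomial theorem, it is a linear combination of $w_0,\dots,w_i$. The coefficients have total absolute value at most $e^{\zeta\ell}(1+\ell)^ss!\le e^{5T/8}$, because $\zeta\ell\le T/2$. On the event in the definition of $\Pi_w$, each $X_{\ell,i}$ is therefore within $e^{-T/8}\le e^{-G/2}$ of a constant $c_{\ell,i}$ determined by $v$.

The elements of $\Lambda$ are congruent modulo $G$. So the terms with $\ell'>\ell$ total at most

$$2k\sum_{g\ge1}(gG+1)^se^{-gG}\le e^{-G/2}$$

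in absolute value. Hence, for every $\ell\in\Lambda$, the event implies the following event $\Omega_\ell$: for all $i<r$, the part of $X_{\ell,i}$ with $\ell'\le\ell$ is within $2e^{-G/2}$ of $c_{\ell,i}$.

Condition on the bands before $\ell$ and on the $x_{\ell,l}$ with $l>k$. For $l\le k$, add to $x_{\ell,l}-\ell$ an independent variable uniform on $[0,1/N)$. The resulting $\tilde z_l$ are independent and uniform on $[0,1)$. This changes each sum by at most $k(s+2)/N\le e^{-G/2}$.

Thus $\Omega_\ell$ confines $\sum_{l\le k}e^{-\zeta\tilde z_l}(1,\tilde z_l,\dots,\tilde z_l^{\,r-1})$ to a fixed cube of side $6e^{-G/2}$. By Lemma 4.1 and $G\ge s^8$, its conditional probability is at most

$$e^{O(s^3)}e^{-Gr/2}\le e^{-Gs/10}.$$

Multiplying over the $p$ bands gives $\Pi_w\le e^{-pGs/10}\le e^{-30T}$. $\square$

*Proof of Proposition 3.2.* Inserting Lemmas 4.2 and 4.3 into (12) gives $\frac14e^{-2T}\le e^{-12T}$, which is false. So at most $q^H$ intervals of level $H+s$ contain a $T$-bad point. $\square$

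## 5 The Head-Dimension Limit

No choice of base lets a head with bounded $\Phi$ follow the continuum limit across the window.

**Theorem 5.1 (Lower bound for every base).** *For all $b\ge2$ and $m\ge1$,*

$$\sup_{0<\Delta\le b}|R_{b,m}(\Delta)|\ \ge\ \frac{c}{\sqrt{(\Phi+2)\ln(\Phi+2)}}-Cb^{-1/8}.$$

*Proof.* Call the supremum $\eta$. Recall that $\mathrm{Ci}(z)=O(1/z)$ for $z\ge1$ and $\mathrm{Ci}(z)=\gamma+\ln z+O(z^2)$ for $z\le1$. Hence

$$\Big|K_{b,d}(\Delta)-1+\frac{\gamma+\ln\Delta}{\ln b}\Big|\le\eta+O(b^{-1/8})\qquad(b^{1/8}\le\Delta\le b^{7/8}).$$

Consider the even function $f(\Delta)=1+2K_{b,d}(\sqrt b\,\Delta)-2K_{b,d}(\Delta)$. It has $f(0)=1$. For $b^{1/8}\le\Delta\le b^{3/8}$ the main terms cancel, so $|f(\Delta)|\le\epsilon:=4\eta+C_1b^{-1/8}$ for an absolute $C_1\ge1$.

Let $n=\lceil b^{1/4}\rceil$. The matrix $\big(f((a-a')b^{1/8})\big)_{0\le a,a'<n}$ has unit diagonal and off-diagonal entries at most $\epsilon$ in absolute value. Each cosine contributes a matrix of rank at most two, so its rank is at most $4m+1$. Also $\epsilon\ge n^{-1/2}$.

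By Lemma A.4, either $\epsilon\ge1/2$ or $\epsilon^2\ln(1/\epsilon)\gg(\ln n)/m\gg1/\Phi$. In both cases $\epsilon\gg((\Phi+2)\ln(\Phi+2))^{-1/2}$. $\square$

**Corollary 5.2 (Sharp threshold).** *Along any sequence with $b\to\infty$ and $\Phi\notin\mathcal E$,*

$$\sup_{0<\Delta\le b}|R_{b,m}(\Delta)|\to0\quad\Longleftrightarrow\quad d/\ln b\to\infty.$$

*Proof.* Combine Theorems 3.1 and 5.1. $\square$

**Remark 5.3 (The exceptional set and Salem numbers).** Let $\lambda=e^{1/\Phi}$ with $\Phi\ge2$ and $\Phi\notin\mathcal E$. Apply (3) with $|t|\lambda^{n-1}$ in place of $t$. The integral stays bounded as $n\to\infty$, so

$$\limsup_{n\to\infty}\Big|\frac1n\sum_{j<n}\mathbf e(t\lambda^j)\Big|\ll(\ln\Phi)^{-1/8}\qquad\text{for every real }t\ne0.\tag{14}$$

If $\lambda$ is a Salem number, then for each $\epsilon>0$ there is a $t\ne0$ with every $t\lambda^j$ within $\epsilon$ of an integer [5, Chapter 3]. So $\mathcal E$ contains $1/\ln\lambda$ for every Salem number $\lambda$ sufficiently close to $1$. Proving (3) with no exceptions would show that there are no such numbers. That is an open case of Lehmer's problem.

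## 6 Design Consequences

**Base and head dimension together.** Fix $\epsilon>0$ and a large context length $L$, and put $B=L^{1+\epsilon}$. By Theorem 3.3, once $d\ge C_\epsilon\ln L$, almost every integer base in $[B,2B]$ gives a kernel that is positive on all of $[0,L]$ and within $\epsilon$ of its continuum limit. The linear base–context rule of [9] is thus sufficient, up to a factor $L^\epsilon$, at logarithmic head dimension.

**Unequal block energies.** Estimate (3) is uniform in $n$, so it passes through partial summation. For $\Phi\ge2$ outside $\mathcal E$, a general logit $\operatorname{Re}\sum_jc_je^{\mathrm i\theta_j\Delta}$ differs from $\operatorname{Re}\int_0^mc_{\lfloor u\rfloor}\exp(\mathrm i\Delta e^{-u/\Phi})\,du$ by

$$O\Big(\frac{\Phi\ln(2+\Delta)}{(\ln\Phi)^{1/8}}\Big(|c_{m-1}|+\sum_{j<m-1}|c_{j+1}-c_j|\Big)\Big).$$

The limit therefore extends to heads whose coefficients have bounded variation across frequencies.

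## 7 Related Work

**The rotary kernel.** Su et al. [16] argued for long-range decay, and Men et al. [14] used positivity of the cosine sum to relate the base to the context length. The closest work is Herter [9]. The limit (1), the critical phase and the observation that the fast blocks form a true exponential sum are taken from there. The same cosine integral appears in Wang et al. [18]. Zilberman and Rosset [21] study the logit at a random offset over an infinite horizon. Wu, Du and Peng [19] bound the mean and variance of its high-frequency part over finite windows. We know of no earlier bound on the remainder that is nontrivial at all offsets up to $b$ when $d\le b$.

**Geometric progressions modulo one.** The theorems of Weyl and Koksma (see [5]), and refinements such as Aistleitner's [1], give equidistribution of $t\lambda^j$ when one parameter is fixed and the other is typical. Their exceptional set depends on the fixed parameter, whereas (14) holds for all $t$ at once. The argument of Erdős [7] and Kahane [12] is uniform in $t$. It bounds the normalised cosine sum away from $1$, but does not make it small. Chen and Shparlinski [6] study bounds for polynomial Weyl sums that are uniform in one parameter and metric in another.

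**Exponential sums and projections.** Section 4 combines several known ideas. Raising a bilinear sum to a high power on both sides is Vinogradov's method, which we close with the double large sieve of Bombieri and Iwaniec [3]. Conditioning on nested intervals follows the Linnik–Karatsuba proof of Vinogradov's mean value theorem (see [10, Chapter 8]). Confining $t(\xi)$ to a thin range, so that a cone behaves like a curve at each step, follows Pramanik and Seeger [15]. The tree regularisation is standard in discretised projection theory [4]. The expansion in the base was suggested by work on restricted projections [8, 11, 20]. Theorem 5.1 is an application of Alon's rank bound [2].

## 8 Limitations

The threshold $d/\ln b\to\infty$ is sharp, but the rate is not determined. Our upper bound is $(\ln\Phi)^{-1/8}$ and our lower bound is $(\Phi\ln\Phi)^{-1/2}$. In particular, we do not determine the fluctuation term in the first-passage law conjectured in [9, Conjecture 4.3].

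The results are asymptotic. The constant $N_0$ is very large, so they give no numerical guarantee at head dimensions now in use. At small offsets the bound in (1) remains the better one.

Theorems 3.1 and 3.3 do not certify any particular base. For a prescribed base the range we obtain is that of Proposition 3.4.

## A Quoted Estimates

In Lemmas A.1 and A.2, $f$ is real and smooth on $[N,2N]$, $N\ge2$, and $\Sigma$ is the sum of $\mathbf e(f(j))$ over the integers in any subinterval.

**Lemma A.1 (van der Corput; [17, Chapter 5]).** *If $2\le\nu\le5$ and $|f^{(\nu)}|\asymp\mu$, then*

$$|\Sigma|\ll N\mu^{1/(2^\nu-2)}+N^{1-2^{2-\nu}}\mu^{-1/(2^\nu-2)}+1.$$

**Lemma A.2 (Vinogradov; a case of [10, Theorem 8.25]).** *Let $F\ge N^4$. Suppose that $8^{-\nu^3}F\le x^\nu|f^{(\nu)}(x)|/\nu!\le8^{\nu^3}F$ for all $\nu\ge1$ and $x\in[N,2N]$. Then*

$$|\Sigma|\ll N\exp\big(-c(\ln N)^3/(\ln F)^2\big).$$

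**Lemma A.3 (Double large sieve; [3, Lemma 2.4]).** *Let $y,w$ be independent, finitely supported random vectors in $\mathbb R^n$ with $|y_i|\le U_i$ and $|w_i|\le W_i$. Let $y',w'$ be independent copies. Then*

$$|\mathbb E\,\mathbf e(y\cdot w)|^2\le(2\pi^2)^n\prod_i(1+U_iW_i)\cdot\mathbb P\Big(|y_i-y_i'|\le\frac1{2W_i}\ \forall i\Big)\,\mathbb P\Big(|w_i-w_i'|\le\frac1{2U_i}\ \forall i\Big).$$

**Lemma A.4 (Alon [2]).** *Let $n^{-1/2}\le\epsilon<1/2$. A real $n\times n$ matrix with unit diagonal, whose other entries have absolute value at most $\epsilon$, has rank $\gg(\ln n)/(\epsilon^2\ln(1/\epsilon))$.*

**Lemma A.5 (Remez [13]).** *If $g\ne0$ is a real polynomial of degree at most $\nu$, where $\nu\ge1$, and $J$ is an interval of length $1$, then $\{z\in J:|g(z)|\le\eta\}$ has measure at most $4(\eta/\sup_J|g|)^{1/\nu}$.*

We also use the first derivative test [17, Lemma 4.2]: if $\phi'$ is monotone and $|\phi'|\ge\eta$ on an interval, then the integral of $\mathbf e(\phi)$ over it is $O(1/\eta)$.

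## B Deferred Proofs

*Proof of Lemma 2.1.* As in [9], the difference between the sum and the integral is at most the total variation of the integrand, which is at most $2\pi t$. On $[0,N]$ the phase has a monotone derivative of size $\asymp t/N$, so the integral is $O(N/t)$.

These two facts settle the last estimate for $t\le\sqrt N$, and dispose of the integral for $t\ge\sqrt N$. It remains to bound the sum when $t\ge\sqrt N$. Put $f(x)=te^{-\xi(x-N)/N}$ on $[N,2N]$. Then

$$\frac{e^{-2}t}{\nu!}\le\frac{x^\nu}{\nu!}|f^{(\nu)}(x)|\le\frac{4^\nu t}{\nu!}\qquad(\nu\ge1).$$

If $t\ge N^4$, apply Lemma A.2 with $F=t$. Otherwise choose $\nu\in\{2,3,4,5\}$ with $N^{-3/2}\le tN^{-\nu}\le N^{-1/2}$. Lemma A.1 with $\mu=tN^{-\nu}$ then gives $O(N^{1-c})$. This suffices, since $(\ln N)^3/\ln^2(N+t)\le\ln N$. $\square$

*Proof of Lemma 4.1.* The joint law of the $z_l$ is at most $M^k$ times the uniform law on $J^k$. So it is enough to treat uniform $z_l$.

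For $v\in\mathbb R^n$ put $\phi=v\cdot\Gamma$. In the two cases, $\phi'=g$ or $\phi'=e^{-\zeta z}g$ for a polynomial $g$ of degree less than $n$. The map from $v$ to the coefficients of $g$ is triangular, and its determinant has modulus $n!$ or $\zeta^n$. Both are at least $1$.

Write $\|g\|=\sup_J|g|$. We claim that

$$\Big|\int_J\mathbf e(\phi)\Big|\le Cn\min\big(1,\|g\|^{-1/n}\big).\tag{15}$$

For $n=1$ this is the first derivative test. For $n\ge2$ take $\eta=\|g\|^{1/n}$. By Lemma A.5, the set where $|g|\le\eta$ has measure at most $4\|g\|^{-1/n}$. The function $\phi''$ either vanishes identically or has fewer than $n$ zeros. Hence the rest of $J$ splits into $O(n)$ intervals on which $\phi'$ is monotone and $|\phi'|\ge e^{-2}\eta$. Each contributes $O(1/\eta)$, which proves (15).

Evaluating $g$ at $n$ points of $J$ spaced $1/n$ apart is a linear map whose Vandermonde determinant is at least $n^{-n^2}$. So the unit ball of $\|\cdot\|$ has volume $\omega\le2^nn^{n^2}$ in coefficient space. Since $k/n\ge2n$,

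$$\int_{\mathbb R^n}\Big|\int_J\mathbf e(v\cdot\Gamma)\Big|^k\,dv\le(Cn)^k\int\min\big(1,\|g\|^{-2n}\big)\,dg=2\omega(Cn)^k\le e^{O(s^3)}.$$

The left side is the $L^1$ norm of the characteristic function of $\sum_l\Gamma(z_l)$. Fourier inversion completes the proof. $\square$
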